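\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{Learning Optimal Transport in Time Polynomial in the Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport is a standard tool for comparing and aligning distributions, but nonparametric guarantees for estimating it require a sample size exponential in the dimension $d$. We study transport between two arbitrary subpopulations of an unknown strongly log-concave population, with no smoothness or low-dimensional structure. We show that a convex program estimates the squared $2$-Wasserstein distance to additive error $\varepsilon$ with $d^{\tilde O(1/\varepsilon)}$ samples and time, and that $d^{\Omega(1/\varepsilon)}$ samples are necessary. The same program learns the Brenier map, which may be discontinuous, in time $d^{\tilde O(1/\varepsilon^2)}$. In contrast, if the population is only a Lipschitz image of a Gaussian, constant accuracy requires $\exp(\Omega(d/\log d))$ samples.
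\end{abstract}

\section{Introduction}

\subsection{Background}
Wasserstein distances and optimal transport maps are used in generative modeling, domain adaptation and algorithmic fairness. In these applications the distributions are high-dimensional and are known only through samples. The basic statistical theory is discouraging. The empirical quadratic transport cost converges at the rate $n^{-2/d}$ \cite{chizat,mnw}, and no estimator avoids the curse of dimensionality in general \cite{nwr,mnw}. Even for two samples of size $e^{o(d)}$ from the same standard Gaussian, the empirical cost is about $2d$, while the true cost is zero.

Three remedies have been studied extensively. The first is smoothness \cite{hr,mbnw,vacher}. It removes $d$ from the exponent of the rate only when the number of derivatives grows with $d$, and the constants may still be exponential in $d$. The second is structure, such as transport confined to a low-dimensional subspace \cite{nwr} or a potential in a prescribed class of small complexity \cite{dnp}. The third is regularization by entropy \cite{chizat,pnw} or Gaussian noise \cite{gg,ngk}. This changes the estimand, and the general bounds on the resulting bias grow with $d$.

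To our knowledge, it has remained open whether quadratic transport can be learned in polynomial time without such smoothness or structure. This is so even when the source is the standard Gaussian and the target is its restriction to an arbitrary set of probability $1/2$. We therefore ask two questions. Can the transport cost and the transport map be learned in time polynomial in $d$ in such a model? If so, which property of the model makes this possible?

\subsection{Contributions}
We consider distributions $P,Q\le\Lambda\mu$, where $\mu$ is an unknown strongly log-concave distribution, and we observe samples from all three. For fixed $\Lambda$ our results are as follows.
\begin{itemize}
\item \textbf{Nearly Optimal Complexity for the Transport Cost:} We estimate $W_2^2(P,Q)$ to additive error $\varepsilon$ in time $d^{O(\log^2(1/\varepsilon)/\varepsilon)}$, and we prove that every estimator needs $d^{\Omega(1/\varepsilon)}$ samples. The exponent rests on a dimension-free estimate: Gaussian noise of variance $s$ in every coordinate changes the cost by only $O(s\log(1/s))$.
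\item \textbf{Polynomial-Time Learning of the Brenier Map:} We learn the optimal map to squared $L^2(P)$ error $\varepsilon$ in time $d^{\tilde O(1/\varepsilon^2)}$. We assume no regularity of the map, no lower bound on the densities, and no connectedness of the supports.
\item \textbf{Isoperimetry Cannot Replace Log-Concavity:} If $\mu$ is only a $1$-Lipschitz image of a standard Gaussian, estimating the cost to constant accuracy requires $\exp(\Omega(d/\log d))$ samples.
\end{itemize}

\subsection{Other Related Works}
\textbf{Algorithms Polynomial in the Dimension.} Low-degree approximation is a classical tool in agnostic learning \cite{kkms,kos} and in estimation from truncated Gaussians \cite{ktz}. Bizeul and Klartag \cite{bk} apply it to Lipschitz regression under log-concave measures. The closest algorithmic works are \cite{lmv} and \cite{bemn}. Lange, Marcussen and Vasilyan \cite{lmv} study proper agnostic learning of Lipschitz functions, the class that appears in the dual of $W_1$. Beigi, Etesami, Mahmoody and Najafi \cite{bemn} construct efficient transports from product measures whose cost matches Talagrand's upper bound, which can be far above the optimal cost.

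\textbf{Dynamic Transport.} Our program is a dual of the Benamou--Brenier problem \cite{bb} with a cap on the density. Such caps appear in congestion models \cite{bjo,cms}, and our penalty resembles the one-sided gradient penalty for Wasserstein GANs \cite{pfl}. The cap does not change the optimum, by McCann's displacement convexity \cite{mccann}. Dimension-free uses of the Monge--Amp\`ere equation go back to transport on Wiener space \cite{fu,bogkol}.

\textbf{Polynomial Approximation.} Gaussian-rate approximation under strongly log-concave measures was announced by Bizeul in joint work with Klartag; see \cite{gaussrate} and \cite[Theorem 40]{score}. Lemma~\ref{lem:poly} is a version of this known result with weaker constants. We include a proof, based on the heat-flow monotonicity of Klartag and Putterman \cite{kp}.

\section{Problem Setup}

\subsection{Transport Cost and Transport Map}
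Let $d\ge2$, and let $P,Q$ be absolutely continuous probability measures on $\R^d$ with finite second moments.

\begin{definition}[Cost and Brenier Map]
The transport cost $W_2^2(P,Q)$ is the minimum of $\E|X-Y|^2$ over couplings of $P$ and $Q$. The unique minimizer has the form $Y=T(X)$, where $T$ is the gradient of a convex function \cite{brenier}. We call $T$ the Brenier map and $v(x)=T(x)-x$ the displacement.
\end{definition}

\subsection{Gaussian Smoothing}
Let $\gamma=N(0,I_d)$ and $Z\sim\gamma$. For a measure $\nu$ and a function $f$, write
\[
\nu_s=\nu*N(0,sI_d),\qquad H_sf(x)=\E f(x+\sqrt s\,Z).
\]
On polynomials, $H_s$ is the finite sum $\sum_j(s\Delta/2)^j/j!$. It preserves the degree and can be computed exactly.

\subsection{Technical Assumptions}
A density $e^{-V}$ with $V:\R^d\to\R\cup\{+\infty\}$ is $\kappa$-strongly log-concave if $V(x)-\kappa|x|^2/2$ is convex.

\begin{assumption}[Population]\label{as:pop}
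The probability measure $\mu$ is $1$-strongly log-concave.
\end{assumption}

\begin{assumption}[Subpopulations]\label{as:sub}
For a known $\Lambda\ge2$, we have $P\le\Lambda\mu$ and $Q\le\Lambda\mu$.
\end{assumption}

The learner receives independent samples from $\mu$, $P$ and $Q$, and knows nothing else about them. For example, $\mu$ may be the input distribution of a classification problem with arbitrary labels, and $P,Q$ the conditional laws of two classes of probability at least $1/\Lambda$. Another example is $P=\mu=\gamma$, with $Q$ a truncation of $\gamma$ or a reweighting by a bounded reward.

These assumptions imply $W_2^2(P,Q)\le8\log\Lambda$, so we measure additive error. Throughout, $0<\varepsilon\le1/2$ and $\ell=\log(\Lambda/\varepsilon)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Running time counts arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian variables.

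\subsection{Goal of the Paper}
We address three questions.
\begin{enumerate}
\item How many samples, and how much time, does it take to estimate $W_2^2(P,Q)$?
\item Can the Brenier map be learned in time polynomial in $d$?
\item Would Gaussian-like concentration of $\mu$ suffice?
\end{enumerate}
Sections 3, 4 and 5 take them in order.

\section{Complexity of Estimating the Transport Cost}

\subsection{Lower Bound}
We first show that the exponent of $d$ must grow like $1/\varepsilon$, even when the population and the source are known.

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $P=\mu=\gamma$, and let $k$ be an integer with $1\le k\le\min\{d,1/(500\varepsilon)\}$. If $1\le n\le c\binom dk^{1/2}$, then no estimator based on $n$ samples satisfies $|\widehat W-W_2^2(P,Q)|\le\varepsilon$ with probability at least $2/3$ for every $Q\le2\gamma$. The same holds for the requirement $\|\widehat T-T\|_{L^2(P)}^2\le\varepsilon$.
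\end{proposition}

\subsection{Construction of the Estimator}
The dual of the Benamou--Brenier problem requires $\partial_t\varphi_t+|\nabla\varphi_t|^2/4\le0$ at every point of $[0,1]\times\R^d$. We replace this constraint by a penalty averaged over the population. For a noise level $0<s\le1/3$, define
\[
J(\varphi)=\int\varphi_1\,dQ_s-\int\varphi_0\,dP_s-\Lambda\int_0^1\!\!\int\Big(\partial_t\varphi_t+\tfrac14|\nabla\varphi_t|^2\Big)_+d\mu_s\,dt .
\]
This functional is concave, and each term is an expectation that we can sample. Two lemmas relate it to the unsmoothed problem. The first shows that $J$ never overestimates the cost.

\begin{lemma}[Duality Gap]\label{lem:gap}
Let $\varphi$ be continuous, piecewise linear in $t$ on a finite grid, and polynomial in $x$. For independent $X\sim P$ and $Z\sim\gamma$,
\[
W_2^2(P,Q)-J(\varphi)\ \ge\ \int_0^1\E\Big|\tfrac12\nabla\varphi_t\big(X+tv(X)+\sqrt s\,Z\big)-v(X)\Big|^2dt .
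\]
\end{lemma}

The second controls the effect of the noise. Each point moves by about $\sqrt{sd}$, but the change in the cost has a bound that does not involve $d$.

\begin{lemma}[Dimension-Free Smoothing Bias]\label{lem:bias}
For $0<s\le1$,
\[
0\le W_2^2(P,Q)-W_2^2(P_s,Q_s)\le\min\big\{12\Lambda s\log(\Lambda/s),\ 16\sqrt s\,\log\Lambda\big\}.
\]
\end{lemma}

We now describe the estimator. For sufficiently large absolute constants $C_0$ and $C_1$, chosen in this order, set
\[
L=\log\frac\Lambda s,\quad B=16\log\frac{24\Lambda}s,\quad M=\big\lceil4\Lambda(B/s)^{3/2}\big\rceil,\quad k=\Big\lceil\frac{C_0L}s\Big\rceil,\quad n=\lceil d^{C_1k}\rceil .
\]
Samples from $\mu_s,\mu_{2s},P_s,Q_s$ are obtained by adding Gaussian noise to the data.

\textbf{Step 1: Features.} Draw $n$ points from $\mu_{2s}$. Orthonormalize the $D=\binom{d+k}k$ monomials of degree at most $k$ in the empirical inner product, obtaining $e=(e_1,\dots,e_D)$. Let $\Theta$ be the set of $\theta=(\theta_0,\dots,\theta_M)$ with $\theta_j\in\R^D$ and $|\theta_j|\le2B$. Define $\varphi^\theta_{j/M}=H_s\ip{\theta_j}e$, and interpolate linearly in $t$.

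\textbf{Step 2: Optimization.} For independent $X'\sim P_s$, $Y'\sim Q_s$, $U'\sim\mu_s$ and $t$ uniform on $[0,1]$, the quantity
\[
\mathcal J(\theta)=\varphi^\theta_1(Y')-\varphi^\theta_0(X')-\Lambda\Big(\partial_t\varphi^\theta_t(U')+\tfrac14|\nabla\varphi^\theta_t(U')|^2\Big)_+
\]
is concave in $\theta$ and has mean $J(\varphi^\theta)$. Run $n$ steps of projected stochastic supergradient ascent on $\Theta$. Let $\hat\theta$ be the average iterate and $\hat\varphi=\varphi^{\hat\theta}$.

\textbf{Step 3: Evaluation.} Output the average $\widehat W$ of $n$ fresh copies of $\mathcal J(\hat\theta)$.

\subsection{Main Complexity Theorem}

\begin{proposition}[Upper Bound]\label{prop:upper}
Under Assumptions \ref{as:pop} and \ref{as:sub}, take $s=c\max\{\varepsilon/(\Lambda\ell),\varepsilon^2/\ell^2\}$. Then $|\widehat W-W_2^2(P,Q)|\le\varepsilon$ with probability at least $9/10$. The sample size and running time are $d^{O(k)}$, where
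\[
k=O\Big(\min\Big\{\frac{\Lambda\ell^2}{\varepsilon},\ \frac{\ell^3}{\varepsilon^2}\Big\}\Big).
\]
\end{proposition}

Together, the two propositions determine the exponent up to logarithmic factors.

\begin{theorem}[Complexity of the Transport Cost]\label{thm:main}
Let $d^{-1/2}\le\varepsilon\le1/500$. Let $n^*$ be the least sample size with which $W_2^2(P,Q)$ can be estimated to error $\varepsilon$, with probability at least $2/3$, uniformly under Assumptions \ref{as:pop} and \ref{as:sub}. Then
\[
c\,d^{\,c/\varepsilon}\ \le\ n^*\ \le\ d^{\,C\Lambda\log^2(\Lambda/\varepsilon)/\varepsilon}.
\]
The upper bound also holds for the running time.
\end{theorem}

\begin{remark}
The second bound on $k$ depends on $\Lambda$ only through logarithms. For fixed $\varepsilon$, subpopulations of mass $1/\mathrm{poly}(d)$ are therefore handled in quasi-polynomial time. Taking the median of $O(\log(1/\delta))$ runs raises the success probability to $1-\delta$.
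\end{remark}

The proofs for this section are in Appendix A.

\section{The Same Program Learns the Brenier Map}

\subsection{Bounded Density Ratios}
Lemma~\ref{lem:gap} says that $\nabla\hat\varphi_t/2$ is close to $v(x)$ around the point $x+tv(x)$, which we do not know. For small $t$, however, a Gaussian centered at that point is comparable to a Gaussian centered at $x$. This leads to the estimator
\[
\widehat T(x)=x+\Pi\Big(\frac1{2t_0}\int_0^{t_0}\nabla H_s\hat\varphi_t(x)\,dt\Big),\qquad t_0=\sqrt{s/B},
\]
where $\Pi$ is the projection onto the centered ball of radius $\sqrt B$. The argument of $\Pi$ is the gradient of an explicit polynomial of degree at most $k$.

\begin{theorem}[Learning the Brenier Map]\label{thm:map}
Under Assumptions \ref{as:pop} and \ref{as:sub}, take $s=c\varepsilon^2/(\Lambda^2\ell^3)$. With probability at least $9/10$,
\[
\|\widehat T-T\|_{L^2(P)}^2\le\varepsilon .
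\]
The sample size, the training time and the time to evaluate $\widehat T$ are $d^{O(\Lambda^2\ell^4/\varepsilon^2)}$.
\end{theorem}

\subsection{Unbounded Density Ratios}
Both guarantees extend to a bounded R\'enyi divergence. With $\mu=\gamma$, this covers every mixture of unit-covariance Gaussians whose means lie in a fixed ball about the origin, with any number of components.

\begin{corollary}\label{cor:renyi}
Replace Assumption \ref{as:sub} by $\int(dP/d\mu)^6d\mu\le K$ and $\int(dQ/d\mu)^6d\mu\le K$, with $K$ known. Then the accuracy guarantee of Proposition~\ref{prop:upper} is attained in time $d^{O(\log^3(K/\varepsilon)/\varepsilon^2)}$, and that of Theorem~\ref{thm:map} in time $d^{\mathrm{poly}(K/\varepsilon)}$.
\end{corollary}

Both results are proved in Appendix B.

\section{Isoperimetry Cannot Replace Log-Concavity}
Every measure satisfying Assumption~\ref{as:pop} is a $1$-Lipschitz image of a standard Gaussian \cite{caffarelli}. All such images inherit the Gaussian concentration and log-Sobolev inequalities. In learning theory these properties often serve as a substitute for Gaussianity \cite{bs}. They do not suffice for optimal transport.

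\begin{theorem}[Lower Bound under Isoperimetry]\label{thm:iso}
Let $d\ge C$. Consider all triples in which $\mu$ is the image of $N(0,I_{d+1})$ under a $1$-Lipschitz map into $\R^d$, and $P,Q\le3\mu$. Any estimator of $W_2^2(P,Q)$ that has error at most $1/300$ with probability at least $2/3$ on all these triples needs at least $\exp(cd/\log d)$ samples.
\end{theorem}

The proof, in Appendix C, moves a Gaussian along a random gradient field whose values at distinct sample points are almost independent.

\section{Conclusion and Future Directions}
Between subpopulations of a strongly log-concave population, the quadratic transport cost and the Brenier map can be learned to any fixed accuracy in polynomial time. For the cost, both the statistical and the computational exponent are $1/\varepsilon$ up to logarithms. Concentration of the population is not enough for even a polynomial sample size.

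For the map, our bounds leave the exponent between $1/\varepsilon$ and $\tilde O(1/\varepsilon^2)$. We have also not determined the optimal dependence on $\Lambda$, or whether the same exponents can be reached without samples from $\mu$. Wasserstein barycenters are a natural next target.

\appendix
\section{Proof of Section 3}

\subsection{Standard Tools}
We use the following known facts. All measures have finite second moments.
\begin{enumerate}
\item[(F1)] If $\nabla\psi$ is the Brenier map between densities $p$ and $q$, then $p(x)=q(\nabla\psi(x))\det\nabla^2\psi(x)$ for $p$-almost every $x$, where $\nabla^2\psi$ is the Alexandrov Hessian. For $t\in[0,1]$, the image of $p$ under $(1-t)\mathrm{id}+t\nabla\psi$ has a density \cite{mccann}. A normalized restriction of an optimal coupling is optimal between its marginals \cite[Theorem 4.6]{villani}.
\item[(F2)] If $\rho$ is $\kappa$-strongly log-concave, Talagrand's inequality $W_2^2(\nu,\rho)\le(2/\kappa)\KL(\nu\|\rho)$ holds \cite[Chapter 22]{villani}. By the triangle inequality, probability measures $\nu,\nu'\le A\rho$ satisfy
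\begin{equation}\label{eq:diam}
W_2^2(\nu,\nu')\le(8/\kappa)\log A .
\end{equation}
The measure $\mu_s$ is $(1+s)^{-1}$-strongly log-concave.
\item[(F3)] For a log-concave probability measure and a polynomial $g$ of degree at most $k$, Bourgain's inequality gives $\|g\|_4\le C^k\|g\|_2$; see \cite[Proposition 2.3]{bk}.
\item[(F4)] Let $\nu^\tau,\tilde\nu^\tau$ be weakly continuous curves of absolutely continuous probability measures on a bounded time interval. Suppose they solve continuity equations with locally Lipschitz velocities $w,\tilde w$ of finite total kinetic energy. Then $W_2^2(\nu^\tau,\tilde\nu^\tau)$ is absolutely continuous in $\tau$, with derivative $-2\int\ip vw\,d\nu^\tau-2\int\ip{\tilde v}{\tilde w}\,d\tilde\nu^\tau$ almost everywhere. Here $v$ and $\tilde v$ are the optimal displacements from $\nu^\tau$ to $\tilde\nu^\tau$ and back \cite[Theorem 23.9]{villani}.
\end{enumerate}
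Since $\nabla H_sg(x)=\E[g(x+\sqrt sZ)Z]/\sqrt s$, the Cauchy--Schwarz inequality in each direction gives
\begin{equation}\label{eq:grad}
|H_sg|^2\le H_s(g^2),\qquad|\nabla H_sg|^2\le H_s(g^2)/s .
\end{equation}

\subsection{Proof of Lemma \ref{lem:gap}}
Let $T=\nabla\psi$ and $T_t=\mathrm{id}+tv$. Let $p,q,\rho_t,e^{-V}$ be the densities of $P$, $Q$, the law of $T_t(X)$, and $\mu$. By (F1) and the concavity of $\log\det$, for $P$-almost every $x$,
\[
\rho_t(T_tx)=\frac{p(x)}{\det((1-t)I+t\nabla^2\psi(x))}\le\frac{p(x)}{(\det\nabla^2\psi(x))^t}=p(x)^{1-t}q(Tx)^t\le\Lambda e^{-V(T_tx)} .
\]
The last step uses the convexity of $V$. Hence
\begin{equation}\label{eq:cap}
\mathrm{Law}(X+tv(X))\le\Lambda\mu\qquad(0\le t\le1).
\end{equation}
So $U_t=X+tv(X)+\sqrt sZ$ has law at most $\Lambda\mu_s$, with $U_0\sim P_s$ and $U_1\sim Q_s$. Differentiating $\varphi_t(U_t)$ in $t$ and completing the square,
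\[
\int\varphi_1dQ_s-\int\varphi_0dP_s=\int_0^1\E\Big[\big(\partial_t\varphi_t+\tfrac14|\nabla\varphi_t|^2\big)(U_t)+|v(X)|^2-\big|\tfrac12\nabla\varphi_t(U_t)-v(X)\big|^2\Big]dt .
\]
The first term contributes at most the penalty in $J$, and the second contributes $W_2^2(P,Q)$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}
The bias is nonnegative because the same noise can be added to both sides of a coupling.

\textbf{Step 1: Densities bounded below.} Suppose that $\delta\mu\le P,Q\le\Lambda\mu$ for some $\delta>0$. Fix $\tau>0$ and write
\[
\mu_\tau=e^{-V}dx,\qquad a=\frac{dP_\tau}{d\mu_\tau},\qquad b=\frac{dQ_\tau}{d\mu_\tau}.
\]
Then $V$ is smooth and convex, and $a,b$ are smooth with values in $[\delta,\Lambda]$. In this step, $v=\nabla\psi-\mathrm{id}$ is the optimal displacement from $P_\tau$ to $Q_\tau$, and $\tilde v$ is the reverse displacement.

The three smoothed measures have Fisher information at most $d/\tau$ and are comparable to one another. Hence $v,\tilde v,\nabla V,\nabla a,\nabla b$ all lie in $L^2(\mu_\tau)$. The velocity of the heat flow is $-\frac12\nabla\log(\text{density})$, so (F4) applies on intervals away from $\tau=0$. If $(X,Y)$ is the optimal coupling of $P_\tau,Q_\tau$, it gives
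\begin{equation}\label{eq:deriv}
\frac d{d\tau}W_2^2(P_\tau,Q_\tau)=\int\ip v{\nabla a}d\mu_\tau+\int\ip{\tilde v}{\nabla b}d\mu_\tau+\E\ip{Y-X}{\nabla V(Y)-\nabla V(X)} .
\end{equation}
The last term is nonnegative by convexity.

To bound the first term, use (F1), the convexity of $V$, and the inequality $\det A\le e^{\operatorname{tr}A-d}$ for $A\succeq0$. For almost every $x$,
\[
\delta e^{-V(x)}\le\Lambda e^{-V(x+v(x))}\det\nabla^2\psi(x)\le\Lambda e^{-V(x)}\exp\big(\operatorname{tr}\nabla^2\psi(x)-d-\ip{\nabla V(x)}{v(x)}\big).
\]
The convex function $\psi$ is finite everywhere, since $P_\tau$ has a positive density. Its distributional Laplacian is a nonnegative measure with absolutely continuous part $\operatorname{tr}\nabla^2\psi$. Therefore every smooth, compactly supported $\zeta\ge0$ satisfies
\[
-\int\ip v{\nabla\zeta}d\mu_\tau\ge\int\zeta\big(\operatorname{tr}\nabla^2\psi-d-\ip{\nabla V}v\big)d\mu_\tau\ge-\log\frac\Lambda\delta\int\zeta\,d\mu_\tau .
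\]
Take $\zeta(x)=(\Lambda-a(x))\chi(x/R)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the origin, and let $R\to\infty$. By dominated convergence,
\[
\int\ip v{\nabla a}d\mu_\tau\ge-(\Lambda-1)\log(\Lambda/\delta).
\]
The same bound holds for the second term of \eqref{eq:deriv}. Integrating in $\tau$ and using continuity at $\tau=0$,
\begin{equation}\label{eq:delta}
W_2^2(P,Q)-W_2^2(P_s,Q_s)\le2\Lambda s\log(\Lambda/\delta).
\end{equation}

\textbf{Step 2: General densities.} Put $P^\delta=(1-\delta)P+\delta\mu$ and $Q^\delta=(1-\delta)Q+\delta\mu$. Joint convexity of $W_2^2$ and (F2) give
\[
W_2^2(P_s^\delta,Q_s^\delta)\le W_2^2(P_s,Q_s),\qquad W_2^2(P,P^\delta),\ W_2^2(Q,Q^\delta)\le2\delta\log\Lambda .
\]
Since $W_2(P,Q)\le\sqrt{8\log\Lambda}$, the triangle inequality yields $W_2^2(P^\delta,Q^\delta)\ge W_2^2(P,Q)-16\sqrt\delta\log\Lambda$. Apply \eqref{eq:delta} to $P^\delta,Q^\delta$ with $\delta=s^2$. The bias is at most
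\[
2\Lambda s\log(\Lambda/s^2)+16s\log\Lambda\le12\Lambda s\log(\Lambda/s).
\]

\textbf{Step 3: The second bound.} Let $\mu^y$ be the conditional law of $X\sim\mu$ given $X+\sqrt sZ=y$, and let $m_y$ be its mean. It is $s^{-1}$-strongly log-concave. Averaging Talagrand's inequality in the two directions,
\[
W_2^2(\mu^y,\mu^{y'})\le s\big(\KL(\mu^y\|\mu^{y'})+\KL(\mu^{y'}\|\mu^y)\big)=\ip{y-y'}{m_y-m_{y'}}\le|y-y'|\,W_2(\mu^y,\mu^{y'}).
\]
Thus $\bar P=\int\mu^y\,dP_s(y)$ and $\bar Q=\int\mu^y\,dQ_s(y)$ satisfy $W_2(\bar P,\bar Q)\le W_2(P_s,Q_s)$. Define $P^y$ in the same way as $\mu^y$, so that $P=\int P^ydP_s(y)$. By (F2) and the chain rule for relative entropy,
\[
W_2^2(P,\bar P)\le2s\int\KL(P^y\|\mu^y)\,dP_s(y)\le2s\,\KL(P\|\mu)\le2s\log\Lambda .
\]
The same holds for $Q$. Hence $W_2(P,Q)\le W_2(P_s,Q_s)+2\sqrt{2s\log\Lambda}$, and the bias is at most $16\sqrt s\log\Lambda$. \qed

\subsection{Upper Bound}

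\begin{lemma}[Polynomial Approximation]\label{lem:poly}
Let $0<s\le1/3$, and let $f$ be bounded and measurable. Let $g$ be the $L^2(\mu_{2s})$ projection of $H_sf$ onto the polynomials of degree at most $k$. Then $\|H_sf-g\|_{L^2(\mu_{2s})}\le\|f\|_\infty e^{-ks/12}$.
\end{lemma}

\begin{proof}
Let $h=H_sf-g$, and assume $h\ne0$. Let $(U_\tau)$ be Brownian motion started from $\mu$, and write $\mu_\tau=e^{-V_\tau}dx$. For $\tau>2s$ define
\[
q_\tau(y)=\E[h(U_{2s})\mid U_\tau=y],\qquad F(\tau)=\int q_\tau^2\,d\mu_\tau,\qquad\mathcal E(\tau)=\int|\nabla q_\tau|^2d\mu_\tau .
\]
We have $F\le\|h\|^2$ by Jensen's inequality, and $F>0$ because Gaussian convolution is injective.

The conditional law defining $q_\tau$ is $(\tau-2s)^{-1}$-strongly log-concave, and its mean is Lipschitz in $y$. Since $h$ grows at most polynomially, so do $q_\tau$, $V_\tau$ and their derivatives, locally uniformly in $\tau$. The measure $\mu_\tau$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

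Put $\mathcal A=\frac12\Delta-\ip{\nabla V_\tau}\nabla$. Both $e^{-V_\tau}$ and $q_\tau e^{-V_\tau}$ solve the heat equation. Therefore $\partial_\tau q=\mathcal Aq$, and $\frac d{d\tau}\int w\,d\mu_\tau=\int(\partial_\tau-\mathcal A)w\,d\mu_\tau$. Taking $w=q^2$ and $w=|\nabla q|^2$ gives
\[
F'=-\mathcal E,\qquad\mathcal E'=-\int\big(\|\nabla^2q\|_F^2+2\ip{\nabla^2V_\tau\nabla q}{\nabla q}\big)d\mu_\tau .
\]
For $\mathcal L=\Delta-\ip{\nabla V_\tau}\nabla$ we have $\mathcal E=-\int q\,\mathcal Lq\,d\mu_\tau$. Bochner's identity and the Cauchy--Schwarz inequality give
\[
\int\big(\|\nabla^2q\|_F^2+\ip{\nabla^2V_\tau\nabla q}{\nabla q}\big)d\mu_\tau=\int(\mathcal Lq)^2d\mu_\tau\ge\mathcal E^2/F .
\]
With (F2), this yields $\mathcal E'\le-\mathcal E^2/F-\mathcal E/(1+\tau)$. Hence
\[
\mathcal N(\tau)=(1+\tau)\frac{\mathcal E}F=-\frac{d\log F}{d\log(1+\tau)}
\]
is nonincreasing.

Next let $\phi$ be the standard Gaussian density. A change of variables gives
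\[
\int|q_\tau|\,d\mu_\tau=\int\Big|\E\Big[h(U_{2s})\,\phi\big(y-U_{2s}/\sqrt{\tau-2s}\big)\Big]\Big|\,dy .
\]
The Taylor expansion of $z\mapsto\phi(\cdot-z)$ to order $k$ has an $L^1$ remainder at most $C_{d,k}|z|^{k+1}$. Its polynomial terms are annihilated by $h$, so the integral is $O(\tau^{-k/2})$ as $\tau\to\infty$. By H\"older's and Jensen's inequalities,
\[
F(\tau)\le\|q_\tau\|_1^{2/3}\|h\|_4^{4/3}=O(\tau^{-k/3}).
\]
If $\mathcal N(\tau_1)<k/3$ for some $\tau_1$, monotonicity would bound $F(\tau)$ below by a multiple of $\tau^{-\mathcal N(\tau_1)}$, a contradiction. So $\mathcal N\ge k/3$ everywhere, and
\[
F(3s)\le\|h\|^2\Big(\frac{1+2s}{1+3s}\Big)^{k/3}\le\|h\|^2e^{-ks/6}.
\]
Finally, $\|h\|^2=\E[h(U_{2s})f(U_{3s})]\le\|f\|_\infty F(3s)^{1/2}$.
\end{proof}

\begin{lemma}[A Polynomial Certificate]\label{lem:cert}
There are polynomials $g_0,\dots,g_M$ of degree at most $k$, with $\|g_j\|_{L^2(\mu_{2s})}\le B$, such that the linear interpolation $\varphi^*$ of $\varphi^*_{j/M}=H_sg_j$ satisfies $J(\varphi^*)\ge W_2^2(P_{3s},Q_{3s})-3s/4$.
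\end{lemma}

\begin{proof}
\textbf{Step 1: A bounded potential.} Let $C_B$ be the optimal cost between $P_{3s}$ and $Q_{3s}$ for $c_B(x,y)=\min\{|x-y|^2,B\}$. In an optimal coupling for $c_B$, let $m$ be the mass of the pairs with $|x-y|^2>B$. If $m>0$, the normalized marginals of this part are at most $(\Lambda/m)\mu_{3s}$. Recouple them using \eqref{eq:diam} with $\kappa=1/2$, and maximize over $m$:
\[
W_2^2(P_{3s},Q_{3s})-C_B\le16m\log(\Lambda/m)-mB\le6\Lambda e^{-B/16}=s/4 .
\]
If $m=0$, the left side is zero.

Kantorovich duality \cite[Theorem 5.10]{villani} gives bounded $f,\tilde f$ with
\[
f(x)=\sup_y\{\tilde f(y)-c_B(x,y)\},\qquad\int\tilde f\,dQ_{3s}-\int f\,dP_{3s}=C_B .
\]
The function $f$ is $2\sqrt B$-Lipschitz and has oscillation at most $B$. Adding a constant to both functions, we may assume $0\le f\le B$.

Let $f_0=f$ and $f_t(y)=\inf_x\{f(x)+|x-y|^2/t\}$. Then $0\le f_t\le B$ and $f_1\ge\tilde f$. By the Hopf--Lax theorem \cite[Section 3.3]{evans}, $f_t(y)$ is $2\sqrt B$-Lipschitz in $y$ and $B$-Lipschitz in $t$, and it satisfies $\partial_tf_t+|\nabla f_t|^2/4=0$ almost everywhere.

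\textbf{Step 2: Smoothing and discretizing time.} Put $u_t=H_{2s}f_t$. Then $\int u_1dQ_s-\int u_0dP_s\ge C_B$. Jensen's inequality and \eqref{eq:grad} give, pointwise and for $t<t'$,
\[
u_{t'}-u_t\le-\tfrac14\int_t^{t'}|\nabla u_\tau|^2d\tau,\qquad|\nabla u_t|\le2\sqrt B,\qquad|\nabla u_{t'}-\nabla u_t|\le\frac{B(t'-t)}{\sqrt s}.
\]
Let $\bar u$ interpolate the functions $u_{j/M}$ linearly. For $t,\tau$ in the same grid interval, $|\nabla\bar u_t-\nabla u_\tau|\le B/(M\sqrt s)$, and both gradients have norm at most $2\sqrt B$. Hence
\[
\partial_t\bar u_t+\tfrac14|\nabla\bar u_t|^2\le\frac{B^{3/2}}{M\sqrt s}\le\frac s{4\Lambda}.
\]
It follows that $J(\bar u)\ge W_2^2(P_{3s},Q_{3s})-s/2$.

\textbf{Step 3: Passing to polynomials.} Let $g_j$ be the projection of $H_sf_{j/M}$ from Lemma~\ref{lem:poly}. Its norm is at most $B$, and its error is at most $\eta=Be^{-ks/12}$. By \eqref{eq:grad}, the following bounds hold in $L^2(\mu_s)$:
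\[
\|\varphi_t^*-\bar u_t\|\le\eta,\qquad\|\partial_t(\varphi_t^*-\bar u_t)\|\le2M\eta,\qquad\|\nabla(\varphi_t^*-\bar u_t)\|\le\eta/\sqrt s .
\]
Since $P_s,Q_s\le\Lambda\mu_s$,
\[
|J(\varphi^*)-J(\bar u)|\le\Lambda\Big(2\eta+2M\eta+\eta\sqrt{B/s}+\frac{\eta^2}{4s}\Big).
\]
Both $B$ and $M$ are bounded by fixed powers of $\Lambda/s$, while $e^{-ks/12}\le(s/\Lambda)^{C_0/12}$. For large $C_0$ the right side is at most $s/4$.
\end{proof}

\begin{lemma}[Optimization from Samples]\label{lem:opt}
The estimator runs in time $d^{O(k)}$. With probability at least $9/10$,
\[
J(\hat\varphi)\ge W_2^2(P_{3s},Q_{3s})-s\qquad\text{and}\qquad|\widehat W-J(\hat\varphi)|\le s .
\]
\end{lemma}

\begin{proof}
Since $D\le(d+1)^k$ and $\Lambda/s\le e^k$, each of $D,\Lambda,1/s,B,M,C^k$ is at most $d^{O(k)}$. This gives the running time.

Let $\widehat\Sigma$ be the empirical Gram matrix in Step 1 of an $L^2(\mu_{2s})$-orthonormal basis of the polynomials of degree at most $k$. By (F3), $\E\|\widehat\Sigma-I\|_F^2\le D^2C^{4k}/n$. So $\|\widehat\Sigma-I\|_{\rm op}\le1/2$ with probability at least $0.99$. Condition on a sample with this property. Then
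\begin{equation}\label{eq:gram}
\tfrac23|w|^2\le\|\ip we\|_{L^2(\mu_{2s})}^2\le2|w|^2\qquad(w\in\R^D).
\end{equation}
In particular, the function $\varphi^*$ of Lemma~\ref{lem:cert} equals $\varphi^\theta$ for some $\theta\in\Theta$.

By (F3), \eqref{eq:grad} and Jensen's inequality, $H_se_i$ and $|\nabla H_se_i|$ have $L^4(\mu_s)$ norm at most $2C^k/\sqrt s$. The quantity $\mathcal J(\theta)$ and its supergradient are linear in the features at $X',Y'$, and grow at most quadratically in the features and their gradients at $U'$. Moreover,
\[
\int w^2\,dP_s\le\|dP/d\mu\|_{L^2(\mu)}\|w\|_{L^4(\mu_s)}^2\le\Lambda\|w\|_{L^4(\mu_s)}^2
\]
for every function $w$, and likewise for $Q$. Hence $\mathcal J(\theta)$ and its supergradient have second moments at most $G^2$ on $\Theta$, where $G=d^{Ck}$ does not depend on $n$.

With step size $\operatorname{diam}(\Theta)/(G\sqrt n)$, the average iterate has expected suboptimality at most $\operatorname{diam}(\Theta)G/\sqrt n$ \cite{njls}. For large $C_1$, Markov's inequality gives
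\[
J(\hat\varphi)\ge\max_{\theta\in\Theta}J(\varphi^\theta)-s/4
\]
with probability at least $0.99$. Chebyshev's inequality gives $|\widehat W-J(\hat\varphi)|\le s$ with probability at least $0.99$. Now apply Lemma~\ref{lem:cert}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By Lemmas \ref{lem:gap}, \ref{lem:bias} and \ref{lem:opt}, with probability at least $9/10$,
\begin{equation}\label{eq:final}
0\le W_2^2(P,Q)-J(\hat\varphi)\le s+\min\{36\Lambda sL,\ 28\sqrt s\log\Lambda\}
\end{equation}
and $|\widehat W-J(\hat\varphi)|\le s$. For the stated $s$ we have $L\le3\ell+\log(1/c)$. If $c$ is small, the total error is at most $\varepsilon$, and $k=O(\ell/s)$ has the stated order.
\end{proof}

\subsection{Lower Bound}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use Ingster's second-moment method \cite{ingster} with a random function of degree $k$. Compare the entropy lower bounds in \cite{bk}.

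Let $N=\binom dk$. Since $1\le n\le c\sqrt N$, we may assume that $N$ exceeds any given absolute constant. Put $\omega_i=2\pi\Phi(x_i)$, where $\Phi$ is the standard normal distribution function. Under $\gamma$, these angles are independent and uniform. Define
\[
\Psi(x)=N^{-1/2}\Big(\cos\sum_{i\in S}\omega_i,\ \sin\sum_{i\in S}\omega_i\Big)_{|S|=k}\in\R^{2N}.
\]
Then $|\Psi|=1$ and $\int\Psi\Psi^\top d\gamma=I/(2N)$. For $\xi\sim N(0,I_{2N})$, let
\[
g_\xi=\sin\ip\xi\Psi,\qquad Q_\xi=(1+g_\xi)\gamma .
\]
Adding $\pi/k$ to every angle changes the sign of $\Psi$, so $\int g_\xi\,d\gamma=0$. Thus $Q_\xi\le2\gamma$ is a probability measure. The map $\xi\mapsto g_\xi\in L^2(\gamma)$ is odd and $(2N)^{-1/2}$-Lipschitz. All norms below are in $L^2(\gamma)$.

\textbf{Separation.} Let $v$ be the optimal displacement from $\gamma$ to $Q_\xi$. As in \cite{loeper}, the bound \eqref{eq:cap} gives
\[
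\|g_\xi\|^2=\int g_\xi\,d(Q_\xi-\gamma)=\int_0^1\E\ip{\nabla g_\xi(X+tv(X))}{v(X)}dt\le\sqrt2\,\|\nabla g_\xi\|\,W_2(\gamma,Q_\xi).
\]
Each coordinate of $\Psi$ is an eigenfunction of $-\Delta_\omega$ with eigenvalue $k$, and $|d\omega_i/dx_i|^2\le2\pi$. Hence $\|\nabla g_\xi\|^2\le2\pi k|\xi|^2/(2N)$.

The variable $\|g_\xi\|^2$ has mean $(1-e^{-2})/2>0.43$. Its variance is at most $2/N$ by the Gaussian Poincar\'e inequality. So with probability at least $0.99$, both $\|g_\xi\|^2\ge0.4$ and $|\xi|^2/(2N)\le1.2$. On this event,
\[
W_2^2(\gamma,Q_\xi)\ge\frac{0.16}{4.8\pi k}\ge\frac1{100k}.
\]

\textbf{Indistinguishability.} Let $\xi'$ be an independent copy of $\xi$. Given $\xi'$, the function $\xi\mapsto\int g_\xi g_{\xi'}d\gamma$ is centered and $(2N)^{-1/2}$-Lipschitz. Gaussian concentration gives
\[
1+\chi^2\big(\E_\xi Q_\xi^{\otimes n}\,\big\|\,\gamma^{\otimes n}\big)=\E\Big(1+\int g_\xi g_{\xi'}d\gamma\Big)^n\le\E\exp\Big(n\int g_\xi g_{\xi'}d\gamma\Big)\le e^{n^2/(4N)} .
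\]
For small $c$ the total variation distance is at most $0.1$. The two error probabilities of any test therefore sum to at least $0.9$.

Since $\varepsilon\le1/(500k)$, an estimator as in the statement would give a test. We compare $\widehat W$ with $1/(200k)$, or $\|\widehat T-\mathrm{id}\|$ with $1/(20\sqrt k)$. The error probabilities of this test sum to at most $2/3+0.01$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, take $k=\lfloor1/(500\varepsilon)\rfloor\le\sqrt d$ in Proposition~\ref{prop:lower}, and use $\binom dk\ge(d/k)^k\ge d^{k/2}$.
\end{proof}

\section{Proof of Section 4}

\subsection{Proof of Theorem \ref{thm:map}}
Under $N(x+h,sI)$, the likelihood ratio of $N(x,sI)$ has second moment $e^{|h|^2/s}$. By the Cauchy--Schwarz inequality, every polynomial vector field $F$ satisfies
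\[
|\E F(x+\sqrt sZ)|^2\le e^{|h|^2/s}\,\E|F(x+h+\sqrt sZ)|^2 .
\]
Fix $x$ with $|v(x)|^2\le B$, and let $t\le t_0$. Take $h=tv(x)$, so that $|h|^2\le s$, and $F=\frac12\nabla\hat\varphi_t-v(x)$. The projection $\Pi$ is $1$-Lipschitz and fixes $v(x)$. By Jensen's inequality in $t$,
\[
|\widehat T(x)-T(x)|^2\le\frac3{t_0}\int_0^{t_0}\E\Big|\tfrac12\nabla\hat\varphi_t\big(x+tv(x)+\sqrt sZ\big)-v(x)\Big|^2dt .
\]

If $|v(x)|^2>B$, we use $|\widehat T(x)-T(x)|^2\le4|v(x)|^2$ instead. Suppose $m=P(|v|^2>u)$ is positive. The optimal coupling restricted to this event is optimal by (F1), so \eqref{eq:diam} gives $u\le8\log(\Lambda/m)$. Thus $P(|v|^2>u)\le\Lambda e^{-u/8}$, and
\[
\int_{|v|^2>B}|v|^2dP\le(B+8)\Lambda e^{-B/8}\le s .
\]
Combining the two cases with Lemma~\ref{lem:gap},
\begin{equation}\label{eq:map}
\|\widehat T-T\|_{L^2(P)}^2\le3\sqrt{B/s}\,\big(W_2^2(P,Q)-J(\hat\varphi)\big)+4s .
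\end{equation}
By the first bound in \eqref{eq:final}, the right side is at most $C\Lambda\sqrt s\,L^{3/2}$ with probability at least $9/10$. For the stated $s$ we have $L\le6\ell+\log(1/c)$. If $c$ is small, the error is at most $\varepsilon$, and $k=O(\Lambda^2\ell^4/\varepsilon^2)$. \qed

\subsection{Proof of Corollary \ref{cor:renyi}}
Run the estimator with $\Lambda=(C_2K/\varepsilon)^3$, where $C_2$ is a large constant. Use the value of $s$ prescribed for accuracy $\varepsilon/2$. Then $B=O(\ell)$ and $\ell=O(\log(C_2K/\varepsilon))$.

Let $a=dP/d\mu$ and $b=dQ/d\mu$. Let $E$ be the event that $a(X)>\Lambda/2$ or $b(T(X))>\Lambda/2$. Its probability $m$ satisfies $m\le64K/\Lambda^5\le1/2$. Let $P',Q'$ be the laws of $X,T(X)$ given $E^c$. They are at most $\Lambda\mu$, and their Brenier map is $T$. Let $J'$ be the functional $J$ for this pair.

Write $a=(1-m)a'+a''$, where $a'=dP'/d\mu$, $0\le a''\le a$ and $\int a''d\mu=m$. H\"older's inequality gives $\|a''\|_2^2\le m^{4/5}K^{1/5}$, and $\|a'\|_2\le\sqrt\Lambda$. Hence $\|a-a'\|_2\le CK/\Lambda^2$, and the same holds for $b$. Convolution contracts $L^2$ norms of density ratios. By \eqref{eq:gram}, $\|\varphi^\theta_t\|_{L^2(\mu_s)}\le3B$. Therefore
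\[
\sup_{\theta\in\Theta}|J(\varphi^\theta)-J'(\varphi^\theta)|\le C\eta,\qquad\text{where }\eta=BK/\Lambda^2 .
\]

If $m>0$, the laws of $X$ and $T(X)$ given $E$ have relative entropy at most $\log(K/m^2)$ with respect to $\mu$. By (F1) and (F2),
\[
\E\big[|v(X)|^2\mathbf 1_E\big]\le8m\log(K/m^2)\le32K^{1/4}\sqrt m\le C\eta .
\]
Since $W_2^2(P',Q')\le8\log\Lambda$, it follows that $|W_2^2(P,Q)-W_2^2(P',Q')|\le C\eta$. Since $|\widehat T(x)-x|^2\le B$, the event $E$ also contributes at most $C\eta$ to the squared error of the map.

The analysis of Steps 2 and 3 in Lemma~\ref{lem:opt} used only $\|a\|_2,\|b\|_2\le\Lambda$, which holds here. Apply Lemma~\ref{lem:cert} to $P',Q'$. The conclusions of Lemma~\ref{lem:opt} then hold for $P',Q',J'$ with an additional error $C\eta$. This adds $C\eta$ to the error of the cost. By \eqref{eq:map}, it adds at most
\[
C\eta\sqrt{B/s}\le\frac{C\ell^3K}{\varepsilon\Lambda}
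\]
to the squared error of the map. For large $C_2$, the additional errors total at most $\varepsilon/2$ in each case. \qed

\section{Proof of Section 5}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
We construct a random $6$-Lipschitz image of a Gaussian and rescale at the end.

\textbf{Step 1: A random gradient field.} For independent standard Gaussians $(\xi_S)_{S\subset[d]}$, let
\[
p(z)=\sum_S\xi_S\prod_{i\in S}\cos z_i\prod_{i\notin S}\sin z_i .
\]
Its covariance is $\prod_i\cos(z_i-z_i')$, and $\partial_ip$ is the translate of $p$ by $\pi/2$ in coordinate $i$. At any fixed point, $p$, the $\partial_ip$, and the $\partial_i\partial_jp$ with $i<j$ are therefore independent standard Gaussians. Also $\partial_i^2p=-p$. In particular, $u^\top\nabla^2p(z)u$ has variance at most $3$ for every unit vector $u$.

Every partial derivative of $p$, of any order, is bounded by $A=\sup|p|$. Take a grid of at most $(7d^3)^d$ points of $[0,2\pi]^d$ with mesh at most $d^{-3}$. Moving to a nearest grid point changes $p$ by at most $A/d^2$, and changes $\nabla^2p$ by at most $A/d$ in operator norm. So $A$ is at most twice the maximum of $|p|$ on the grid. A union bound over the grid and a $1/4$-net of the unit sphere shows that, with probability at least $0.99$,
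\begin{equation}\label{eq:hess}
\sup_z\|\nabla^2p(z)\|_{\rm op}\le C_3\sqrt{d\log d},
\end{equation}
where $C_3\ge1$ is an absolute constant. Set $\lambda=1/(2C_3\sqrt{\log d})$ and $U(z)=(\nabla p)(\lambda z)$. Under \eqref{eq:hess}, $U$ is a gradient field with Lipschitz constant at most $\sqrt d/2$.

\textbf{Step 2: The three measures.} Let $\alpha(t)$ equal $0$ for $t\le-0.4$ and $d^{-1/2}$ for $t\ge0.4$, and be linear in between. With $\Pi$ now the projection onto the centered ball of radius $2\sqrt d$, define
\[
F(t,z)=z-\big(1-\sqrt{1-\alpha(t)^2}\big)\Pi z+\alpha(t)\,\Pi U(z).
\]
Under \eqref{eq:hess}, $F$ is $2$-Lipschitz in $z$ and $5$-Lipschitz in $t$, hence $6$-Lipschitz. Let $\mu$ be the law of $F(t,Z)$ for $(t,Z)\sim N(0,I_{d+1})$. Let $P$ and $Q$ be its conditional laws given $t\le-0.4$ and $t\ge0.4$. Both events have probability greater than $1/3$, so $P,Q\le3\mu$. Note that $P=\gamma$.

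\textbf{Step 3: Separation.} Under \eqref{eq:hess}, the map $G(z)=\sqrt{1-1/d}\,z+U(z)/\sqrt d$ is the gradient of a convex function. It is therefore optimal from $\gamma$ to its image. With norms in $L^2(\gamma)$,
\[
W_2(P,Q)\ge\|G-\mathrm{id}\|-\|G-F(1,\cdot)\|\ge\frac{\|U\|}{\sqrt d}-\frac1{\sqrt d}-\|G-F(1,\cdot)\| .
\]
For each $z$, $U(z)$ is a standard Gaussian vector. Hence $\|U\|^2/d$ has mean $1$ and variance at most $2/d$, and $\E\|G-F(1,\cdot)\|^2\le Ce^{-cd}$. For large $d$, both \eqref{eq:hess} and $W_2(P,Q)\ge1/2$ hold with probability at least $0.98$.

\textbf{Step 4: Indistinguishability.} Write the $3n$ observations as $F(t_i,Z_i)$, and consider their law averaged over $\xi$. Except with probability $Cne^{-cd}$, no projection is active, and the observations equal
\[
\sqrt{1-\alpha(t_i)^2}\,Z_i+\alpha(t_i)\,U(Z_i).
\]
If the $U(Z_i)$ were replaced by fresh independent standard Gaussian vectors, these would be independent samples from $\gamma$.

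Given the $Z_i$, the vector $(U(Z_i))_i$ is centered Gaussian, and its covariance $\Sigma$ has identity diagonal blocks. Each entry of the $(i,j)$ off-diagonal block is bounded in absolute value by a product of $d-2$ of the factors $|\cos\lambda(Z_{il}-Z_{jl})|$. Its second moment is at most
\[
\Big(\frac{1+e^{-4\lambda^2}}2\Big)^{d-2}\le e^{-cd/\log d}.
\]
The total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $\frac32\|\Sigma-I\|_F$ \cite{dmr}. So the law of the data is within $Cnd\,e^{-cd/\log d}$ of its law under $\mu=P=Q=\gamma$. This is at most $0.1$ if $n\le\exp(c'd/\log d)$ for a small constant $c'$.

Finally, divide all observations by $6$. The Gaussian triple belongs to the class in the theorem and has cost $0$. With probability at least $0.98$, the random triple belongs to the class and has cost at least $1/144$. An estimator with error $1/300$ would give a test whose error probabilities sum to at most $2/3+0.02<0.9$, a contradiction.
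\end{proof}

\end{document}
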